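# Gauss-Newton Q-Learning with Neural Networks: Divergence of the Greedy Update and a Sharp Critical Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether Gauss-Newton temporal difference (GNTD) learning finds the optimal Q function $Q^*$ from off-policy data, using a wide ReLU network on a continuous state space. With greedy targets it can fail. On a fixed scalar linear system with discount factor $0.99$, uniform data and exact expectations, the iterates diverge exponentially for every sufficiently small damping rate. Log-sum-exp targets remove this instability for all continuously differentiable dynamics with Hölder rewards, and for all discount factors. For the update whose damping is centered at initialization, we determine how much temperature is needed. If $h$ is the resolution set by the damping and $s$ is the Hölder exponent of the problem, a temperature above $Ch^s$ guarantees convergence, while one below $ch^s$ allows divergence. The divergence occurs at any discount factor once the dimension is large. At the critical order, a finite network learns $Q^*$ to uniform accuracy $\varepsilon$ from $\tilde{\mathcal O}(\varepsilon^{-2-d/s})$ samples in dimension $d$, which is minimax optimal.

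## 1. Introduction

Learning the optimal Q function from off-policy data is a basic task in reinforcement learning. Deep Q-learning methods approach it by repeatedly fitting a network to Bellman targets by least squares. The optimal Bellman operator is a contraction in the supremum norm, but least-squares fitting can expand that norm. Existing convergence proofs therefore restrict the approximator or relate the data distribution to the policies being evaluated.

Ke, Zhang and Wen [1] proposed GNTD, which takes one damped Gauss-Newton step on each least-squares problem. Their analysis concerns on-policy evaluation, on finite state spaces in the neural case. They suggest that the method extends to optimal Q functions, and they report good results in offline control. The motivation is that the update approaches value iteration as the damping rate $\omega$ tends to zero.

On a continuous space this approximation holds for any fixed number of steps, but it does not imply stability. For a wide ReLU network with $d$-dimensional inputs, the Gauss-Newton step smooths the Bellman residual at resolution

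$$h=\omega^{1/(d+1)}.$$

For $d\ge2$ the smoothing kernel has negative lobes. It therefore overshoots near a steep edge, by a fraction that does not vanish with $h$. This is the Gibbs phenomenon.

We show that greedy targets can amplify this overshoot without bound. Maximization spreads it to every state from which it can be reached, and unstable dynamics then sharpen the edge for the next iteration. In contrast, a policy that varies little over distances of order $h$ cannot select the overshoot. A softmax policy has this property once its temperature exceeds a multiple of the variation of the Q function at scale $h$.

### 1.1. Contributions

- **Divergence of the greedy update.** On one fixed smooth control problem, GNTD with greedy targets diverges exponentially for all small damping rates and all step sizes in $(0,1]$. So does its anchored variant, which in the wide limit is regularized fitted Q-iteration (Theorem 3.4). With any positive temperature, GNTD converges for small damping on every problem in our smooth class (Theorem 3.3).
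- **A sharp critical temperature.** The anchored update converges for temperatures $\tau\ge Ch^s$ (Theorem 3.1) and can diverge for $\tau\le ch^s$ (Theorem 3.5). The lower bound uses finitely many actions and affine dynamics.
- **Optimal sample complexity.** At the critical order, the anchored update with finite width and finite batches learns the unregularized $Q^*$ at the minimax rate (Theorem 3.2). No concentrability assumption or reweighting is used, and the dynamics may be deterministic.

All results are in the neural tangent kernel (NTK) regime, on periodic domains with full data coverage. We do not track the dependence of constants on the dimension and the discount factor.

### 1.2. Related Work

Classical divergence examples fix an approximator of limited capacity [2, 3, 4]. Thrun and Schwartz [5] observed that maximization turns approximation errors, modeled as noise, into overestimation. In our examples the error is deterministic, regenerates itself, and persists at arbitrarily fine resolution. The normalized log-sum-exp operator is the mellowmax operator of [6], and the effect of soft targets on overestimation is studied in [7].

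Convergence results for neural Q-learning [8, 9] assume that the data covariance dominates that of greedy policies. Analyses of fitted Q-iteration [10, 11] use completeness and concentrability conditions. Averagers are stable for arbitrary dynamics [12, 13, 14], but least-squares networks are not averagers. Maran et al. [15] obtain the nonparametric optimal exponent for smooth finite-horizon problems, using a generative model and a specially designed regression. The exponent in Theorem 3.2 is thus familiar. What is new is that a least-squares network attains it, and that it needs a positive temperature to do so.

The closest positive result is that of van der Laan and Kallus [16]. They also linearize the soft Bellman operator, and they obtain contraction by reweighting the data with occupancy ratios. Settai, Kozuno and Ito [17] prove convergence of mean-field soft Q-learning to a biased equilibrium under sufficiently strong parameter regularization.

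Several of our tools come from numerical analysis and statistics. Maximum-norm bounds for convolution powers of a signed kernel go back to Thomée [18]; see also [19, 20]. We need a version that is uniform over linear distortions of the factors. Freezing the data density is the equivalent-kernel idea of Silverman [21], and the passage from linearized stability to convergence follows the pattern of Strang [22].

## 2. Gauss-Newton Q-Learning

### 2.1. Preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and let the state space be $\mathcal S=\mathbb T^{d_S}$. We allow two kinds of action sets.

- If $\mathcal A$ is finite, put $\mathcal X=\mathcal S\times\mathcal A$ and $d=d_S$.
- If $\mathcal A$ is a closed box with nonempty interior in $\mathbb T^{d_A}$, put $\mathcal X=\mathcal S\times\mathbb T^{d_A}$ and $d=d_S+d_A$. The model and the data are then defined on all of $\mathcal X$, but only actions in $\mathcal A$ are admissible.

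Thus $\mathcal X$ is a finite union of copies of $\mathbb T^d$, each with normalized Haar measure $dp$. For $p\in\mathcal X$ and $y\in\mathbb R^d$, the point $p+y$ lies in the same copy as $p$. On $C(\mathcal X)$, the symbol $\|\cdot\|$ denotes the supremum norm and its operator norm.

Let $r$ be the mean reward, $\gamma\in(0,1)$ the discount factor, and $\mathbb P$ the transition operator. Episodes may terminate, so $\mathbb P1\le1$. With $\pi_0$ the uniform distribution on $\mathcal A$, define

$$V_\tau Q(x)=\tau\log\int e^{Q(x,a)/\tau}\pi_0(da),\qquad V_0Q(x)=\max_{a\in\mathcal A}Q(x,a),\qquad T_\tau Q=r+\gamma\,\mathbb PV_\tau Q.$$

Each $T_\tau$ is a $\gamma$-contraction. Its fixed point is $Q^*_\tau$, and $Q^*=Q^*_0$.

### 2.2. The Gauss-Newton Updates

On each copy of $\mathbb T^d$ we use a separate two-layer network

$$Q(p;\theta)=\frac1{\sqrt m}\sum_{j=1}^m b_j\max\{0,\theta_j^\top\phi(p)\},\qquad \phi(p)=\frac{(1,\cos p_1,\sin p_1,\dots,\cos p_d,\sin p_d)}{\sqrt{d+1}}.$$

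Neurons are initialized in pairs that share a standard Gaussian weight and have opposite fixed signs $b_j=\pm1$. Hence $Q(\cdot;\theta^0)=0$.

At iteration $k$ we draw $N$ fresh independent transitions $(p_i,r_i,x_i')$ with $p_i\sim\mu$. The target is $Y_i=r_i+\gamma V_\tau Q(x_i';\theta^k)$, or $Y_i=r_i$ upon termination. The update is

$$\vartheta^k=\arg\min_\theta\ \frac1N\sum_{i=1}^N\Big(Q(p_i;\theta^k)+\nabla Q(p_i;\theta^k)^\top(\theta-\theta^k)-Y_i\Big)^2+\omega|\theta-\theta_c|^2,$$

$$\theta^{k+1}=\theta^k+\beta(\vartheta^k-\theta^k).$$

The choice $\theta_c=\theta^k$ with $\beta\in(0,1]$ is the **GNTD update** of [1]. We call the choice $\theta_c=\theta^0$ with $\beta=1$ the **anchored update**. It centers the penalty as in Bakushinskii's iteratively regularized Gauss-Newton method [23].

The NTK [24] vanishes between different copies. Within one copy it equals $\kappa(p-p')$, where

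$$\kappa(p)=\frac{t(\pi-\arccos t)}{2\pi},\qquad t=\phi(p)^\top\phi(0).$$

Let $\rho$ be the density of $\mu$, and put $\mathcal Ku=\kappa*(\rho u)$ and $S_\omega=\mathcal K(\mathcal K+\omega)^{-1}$. At infinite width and batch size, the updates become the following population recursions, started at $Q_0=0$:

$$\text{GNTD:}\qquad Q_{k+1}=Q_k+\beta S_\omega(T_\tau Q_k-Q_k),\tag{2.1}$$

$$\text{anchored:}\qquad Q_{k+1}=S_\omega T_\tau Q_k.\tag{2.2}$$

## 3. Convergence and Divergence Results

The proofs of this section are given in Section 4. Fix $L,R\ge1$, $s\in(0,1]$, and a concave nondecreasing function $\varpi$ with $\varpi(0+)=0$.

**Assumption 1.** The transition operator has the form

$$\mathbb PV(p)=\int w_\zeta(p)\,V(f_\zeta(p))\,\nu(d\zeta),$$

with jointly measurable weights $w_\zeta\ge0$ and maps $f_\zeta:\mathcal X\to\mathcal S$, where $\int w_\zeta(p)\nu(d\zeta)\le1$. Each $f_\zeta$ is continuously differentiable, with $\|Df_\zeta\|\le L$ and $\|Df_\zeta(p+y)-Df_\zeta(p)\|\le\varpi(|y|)$.

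This covers deterministic systems, smooth systems driven by arbitrary noise, and transition densities (take each $f_\zeta$ constant).

**Assumption 2.** The data density satisfies $1/R\le\rho\le R$ and $|\rho(p+y)-\rho(p)|\le\varpi(|y|)$.

**Assumption 3.** Rewards are bounded by $R$, and

$$|r(p+y)-r(p)|+\int|w_\zeta(p+y)-w_\zeta(p)|\,\nu(d\zeta)\le R|y|^s.$$

Moreover, one of the following holds:

- (a) $\gamma L^s<1$;
- (b) $\mathcal A$ is finite, and all finite-horizon optimal Q functions $T_0^k0$ are $s$-Hölder with constant $R$.

Case (a) can always be arranged by lowering $s$. Case (b) allows a larger exponent. Unless stated otherwise, constants depend only on $d,\gamma,L,R,s,\varpi$ and on the number of actions or the action box.

### 3.1. Above the Critical Temperature

Recall that $h=\omega^{1/(d+1)}$. Write $\bar\tau=\tau$ for finite $\mathcal A$, and $\bar\tau=\tau\log(2/\tau)$ otherwise.

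**Theorem 3.1.** *Suppose Assumptions 1–3 hold. There are constants $C_1,C$ such that, whenever $C_1h^s\le\tau\le1$, the recursion (2.2) converges uniformly at a geometric rate and*

$$\|Q_k-Q^*\|\le C(\gamma^k+\bar\tau)\qquad\text{for all }k\ge0.$$

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\delta\in(0,1/2)$ and run $K$ anchored updates with*

$$N\ge Ch^{-d-2s}\log\frac K{h\delta},\qquad m\ge C\omega^{-11}\log\frac1\delta.$$

*Then $\|Q(\cdot;\theta^K)-Q^*\|\le C(\gamma^K+\bar\tau)$ with probability at least $1-\delta$.*

Taking $\tau=C_1h^s$, $\bar\tau\asymp\varepsilon$ and $K\asymp\log(1/\varepsilon)$ gives accuracy $\varepsilon$ from $\tilde{\mathcal O}(\varepsilon^{-2-d/s})$ samples. Immediate termination reduces the problem to regression of an $s$-Hölder function, so this rate is optimal up to logarithms by Stone's lower bound [25].

For the original GNTD update, every positive temperature suffices, and the damping leaves no bias.

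**Theorem 3.3.** *Suppose Assumptions 1–3 hold with case (a). Let $\tau\in(0,1]$ and $\beta\in(0,1]$. There are $\omega_0,C>0$, depending also on the problem, $\tau$ and $\beta$, such that for every $\omega\le\omega_0$ the recursion (2.1) satisfies*

$$\|Q_k-Q^*_\tau\|\le C(k+1)^{-s/(d+1)}.$$

### 3.2. Below the Critical Temperature

Consider the following **balancing problem**. Let $L\ge4$ be an integer, $b=1/(2L)$ and $a_0=(L-1)b$. The state $x\in\mathbb T$ moves to

$$y=Lx+a,\qquad a\in\mathcal A=[-a_0,a_0].$$

With probability $w(y)$ the agent receives reward one and continues. Otherwise the episode ends. The function $w$ is smooth, even and nonincreasing in $|y|$. It equals one for $|y|\le2b$, vanishes for $|y|\ge3b$, and satisfies $|w'|\le2/b$. The data are uniform on $\mathbb T^2$.

This problem satisfies Assumptions 1–3 with case (a) for small $s$, so Theorems 3.1–3.3 apply to it.

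**Theorem 3.4.** *There are $L$ and $\omega_0>0$ such that the following holds on the balancing problem. For all $\gamma\in[0.99,1)$, $\omega\le\omega_0$ and $\beta\in(0,1]$, the recursion (2.1) with $\tau=0$ satisfies*

$$\limsup_{k\to\infty}\|Q_k\|^{1/k}\ge1+\beta/1000.$$

*The same holds for (2.2), with $\beta=1$.*

The last result matches Theorem 3.1. Let $g_*$ be the function on $\mathbb R$ with Fourier transform $1/(1+|\xi|^{d+1})$, and let $A_d=\int\max\{g_*,0\}$.

**Theorem 3.5.** *Let $d\ge2$, $\gamma A_d>1$ and $s\in(0,1]$. There are $c,\lambda,\omega_0>0$ and problems $\mathcal M_\omega$, $0<\omega\le\omega_0$, with the following properties.*

1. *They have affine dynamics, uniform data and a fixed finite number of actions. They satisfy Assumptions 1–3 with parameters independent of $\omega$.*
2. *For every $0\le\tau\le ch^s$, the recursion (2.2) on $\mathcal M_\omega$ satisfies $\limsup_k\|Q_k\|^{1/k}\ge1+\lambda$.*

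*Such a family also exists for (2.1), with growth rate at least $1+\beta\lambda$. Moreover, $A_2>1.012$ and $A_d\to\infty$ as $d\to\infty$.*

## 4. Proofs of Section 3

Put $q=d+1$. By Lemma A.1, the Fourier coefficients of $\kappa$ are $1/\Lambda(n)$, $n\in\mathbb Z^d$, for a smooth symbol $\Lambda(\xi)\sim c_0|\xi|^q$. For $z\ne0$ with $\operatorname{Re}z\ge0$, define

$$\hat g_z=\frac1{1+z\Lambda},\qquad G_zu(p)=\int_{\mathbb R^d}u(p+y)g_z(y)\,dy,\qquad S_z=\mathcal K(\mathcal K+z)^{-1}.$$

The function $v=G_zu$ solves $zv+\kappa*v=\kappa*u$. The inverse defining $S_z$ exists because $\mathcal K$ is compact on $C(\mathcal X)$ and positive semidefinite on $L^2(\mu)$. Lemma A.2 collects the bounds on $g_z$ that we need.

Let $\Omega_u$ be the modulus of continuity of $u$. We repeatedly use $\Omega_u(t)\le(1+t/h)\Omega_u(h)$, and the same inequality for $\varpi$.

### 4.1. Proof of Theorem 3.1

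The first lemma shows that negative lobes accumulate only polynomially along linear dynamics, whatever the matrices are.

**Lemma 4.1.** *Let $\operatorname{Re}z_j\ge0$ and $0<|z_j|\le1$. Let $J_1,\dots,J_n$ be real $d\times d$ matrices with $J_n=I$. The convolution of the pushforward measures $(J_j)_\#g_{z_j}$, $1\le j\le n$, has total variation at most $Cn^{2d+1}$, where $C$ depends only on $d$.*

*Proof.* Put $h_j=|z_j|^{1/q}$, $\Sigma=\sum_jh_j^2J_jJ_j^\top$ and $B_j=h_jJ_j^\top\Sigma^{-1/2}$. Then $\sum_j|B_j\xi|^2=|\xi|^2$. An invertible linear change of variables preserves total variation, so we may assume that the convolution has Fourier transform

$$F(\xi)=\prod_j\hat g_{z_j}(B_j\xi/h_j).$$

Every factor has modulus at most one. For each $\xi$, some $j$ satisfies $|B_j\xi|\ge|\xi|/\sqrt n$. Lemma A.2(i) and the Leibniz rule give

$$|\partial^\alpha F(\xi)|\le Cn^{|\alpha|}|F(\xi)|\le Cn^{q}(1+|\xi|/\sqrt n)^{-q},\qquad|\alpha|\le q.$$

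Thus $\|F\|_{H^q}\le Cn^{q+d/4}$, and (A.1) finishes the proof. ∎

**Lemma 4.2.** *If $\operatorname{Re}z\ge0$ and $h=|z|^{1/q}>0$ is small enough, then $\|S_z\|\le C$ and*

$$|S_zu(p+y)-G_{z/\rho(p)}u(p+y)|\le C\varpi(h)(1+|y|/h)\|u\|,\tag{4.1}$$

$$\|S_zu-u\|\le C\big(\Omega_u(h)+|z|\,\|u\|\big).\tag{4.2}$$

*Proof.* Let $v=S_zu$, so that $zv=\kappa*(\rho(u-v))$. Fix $p$ and put $z'=z/\rho(p)$. On the copy containing $p$,

$$v=G_{z'}u+G_{z'}\big[(\rho/\rho(p)-1)(u-v)\big].$$

By Assumption 2 and Lemma A.2(ii), the last term at $p+y$ is bounded by $C\varpi(h)(1+|y|/h)\|u-v\|$. Also,

$$|G_{z'}u(p)-u(p)|\le C\Omega_u(h)+|1-\hat g_{z'}(0)|\,\|u\|.$$

Take $y=0$, maximize over $p$, and absorb $C\varpi(h)\|u-v\|$ into the left side. This proves (4.2), hence $\|S_z\|\le C$, and then (4.1). ∎

Call an operator $Pu(p)=\int w_\zeta(p)u(f_\zeta(p))\nu(d\zeta)$ on $C(\mathcal X)$ **$(h,\epsilon)$-regular** if its weights and its maps $f_\zeta:\mathcal X\to\mathcal X$ obey the bounds of Assumption 1, and

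$$\int|w_\zeta(p+y)-w_\zeta(p)|\,\nu(d\zeta)\le\epsilon(1+|y|/h).$$

Mixtures of $(h,\epsilon)$-regular operators are $(h,\epsilon)$-regular.

**Lemma 4.3.** *There are $\epsilon_0,h_0\in(0,1)$ and $C$ with the following property. If $\operatorname{Re}z\ge0$, $0<h=|z|^{1/q}\le h_0$, and $P_1,\dots,P_n$ are $(h,\epsilon_0)$-regular, then*

$$\|P_1S_zP_2S_z\cdots P_nS_z\|\le C\gamma^{-n/2}.$$

*Proof.* Let $P$ be $(h,\epsilon)$-regular and $\|u\|\le1$. Write $p_\zeta=f_\zeta(p)$, $J_\zeta=Df_\zeta(p)$ and $\epsilon'=\epsilon+\sqrt{\varpi(h)}$. We claim that

$$\Big|PS_zu(p+y)-\int w_\zeta(p)\,G_{z/\rho(p_\zeta)}u(p_\zeta+J_\zeta y)\,\nu(d\zeta)\Big|\le C\epsilon'(1+|y|/h).\tag{4.3}$$

Replacing $w_\zeta(p+y)$ by $w_\zeta(p)$ costs $C\epsilon(1+|y|/h)$. Replacing $S_z$ by $G_{z/\rho(p_\zeta)}$ costs $C\varpi(h)(1+|y|/h)$, by (4.1). Finally, $f_\zeta(p+y)$ is within $|y|\varpi(|y|)$ of $p_\zeta+J_\zeta y$. The function $G_{z/\rho(p_\zeta)}u$ is bounded by $C$ and is $C/h$-Lipschitz. Linearizing $f_\zeta$ therefore costs at most

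$$C\min\{1,|y|\varpi(|y|)/h\}\le C\sqrt{|y|\varpi(|y|)/h}\le C\sqrt{\varpi(h)}\,(1+|y|/h).$$

This proves (4.3).

Fix $p_0$. Draw $\zeta_j$ from the sub-probability measure $w_\zeta(p_{j-1})\nu(d\zeta)$ belonging to $P_j$, and set

$$p_j=f_{\zeta_j}(p_{j-1}),\qquad\sigma_0=\delta_0,\qquad\sigma_j=\big(Df_{\zeta_j}(p_{j-1})_\#\sigma_{j-1}\big)*g_{z/\rho(p_j)}.$$

Let $\mathcal L_ju$ be the integral of $\int u(p_j+y)\sigma_j(dy)$ over these paths. Lemma A.2(ii) gives $\int(1+|y|/h)\,d|\sigma_j|\le C^j$. Hence (4.3) yields $\|\mathcal L_{j-1}P_jS_z-\mathcal L_j\|\le C^j\epsilon'$. Lemma 4.1 gives $\|\mathcal L_n\|\le Cn^{2d+1}$. Since $\mathcal L_0u=u(p_0)$ and $\|P_jS_z\|\le C$, telescoping gives

$$\|P_1S_z\cdots P_nS_z\|\le Cn^{2d+1}+nC^n\epsilon'.$$

Choose $n_*$ with $Cn_*^{2d+1}+1\le\gamma^{-n_*/2}$. Then choose $\epsilon_0$ and $h_0$ so that $n_*C^{n_*}\epsilon'\le1$. Splitting a product into blocks of length $n_*$ proves the lemma. ∎

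Write $Q_k^\circ=T_\tau^k0$ for exact soft value iteration.

**Lemma 4.4.** *For each $\epsilon>0$ there is $R_\epsilon\ge1$ such that $\Omega_{Q_k^\circ}(t)\le R_\epsilon t^s+\epsilon\tau$ for all $k$, $t$ and $\tau\in(0,1]$. In case (a), $\Omega_{Q_k^\circ}(t)\le Ct^s$. In both cases, $\|Q_k^\circ-Q^*\|\le C(\gamma^k+\bar\tau)$.*

*Proof.* We have $\|Q_k^\circ\|\le R/(1-\gamma)$. Since $V_\tau$ is nonexpansive,

$$\Omega_{Q^\circ_{k+1}}(t)\le Ct^s+\gamma\,\Omega_{Q^\circ_k}(Lt).$$

In case (a), sum the resulting geometric series.

In case (b), $0\le V_0Q-V_\tau Q\le\tau\log|\mathcal A|$. Thus $\|Q_k^\circ-T_0^k0\|\le C\tau$, and $\Omega_{Q_k^\circ}(t)\le Rt^s+C\tau$. Apply the displayed recursion $\min\{n,k\}$ times and insert this bound. The result is $\Omega_{Q_k^\circ}(t)\le C_nt^s+C\gamma^n\tau$. Choose $n$ with $C\gamma^n\le\epsilon$.

For continuous actions, restrict the integral defining $V_\tau Q_k^\circ$ to a ball of radius $\tau^{1/s}$ around a maximizer. This gives $\|V_0Q_k^\circ-V_\tau Q_k^\circ\|\le C\bar\tau$. In both cases, therefore, $\|Q^\circ_{k+1}-Q^*\|\le\gamma\|Q^\circ_k-Q^*\|+C\bar\tau$. ∎

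For continuous $Q$, let $\pi_Q(a|x)=\exp\big((Q(x,a)-V_\tau Q(x))/\tau\big)$. Let $P_Q$ be the operator with maps $p\mapsto(f_\zeta(p),a)$ and weights $w_\zeta(p)\pi_Q(a|f_\zeta(p))$, integrated against $\nu\otimes\pi_0$. Differentiation gives

$$T_\tau Q-T_\tau Q'=\gamma\Big(\int_0^1P_{Q'+t(Q-Q')}\,dt\Big)(Q-Q').\tag{4.4}$$

Changing $Q(x,\cdot)$ uniformly by at most $t$ changes $\pi_Q(\cdot|x)$ by at most $2t/\tau$ in $L^1(\pi_0)$. Consequently,

$$P_Q\ \text{ is }\ \big(h,\ Rh^s+2L\,\Omega_Q(h)/\tau\big)\text{-regular}.\tag{4.5}$$

**Lemma 4.5.** *Put $\epsilon_1=\epsilon_0/(16L)$. Let $C_1$ be large enough and $C_1h^s\le\tau\le1$. Suppose $Q_0=0$ and $Q_{k+1}=S_\omega T_\tau Q_k+\xi_k$ for $k<K$, with $\xi_k$ continuous and $\|\xi_k\|\le h^s$. Then, for all $k\le K$,*

$$\|Q_k-Q_k^\circ\|\le\epsilon_1\tau,\qquad\Omega_{Q_k}(h)\le4\epsilon_1\tau.$$

*Proof.* Let $\epsilon\le\epsilon_1$ be chosen below. Take $C_1$ so large that $h\le h_0$, $Rh^s\le\epsilon_0/2$ and $R_\epsilon h^s\le\epsilon\tau$. Lemma 4.4 gives $\Omega_{Q_k^\circ}(h)\le2\epsilon\tau$, so the first claim implies the second.

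Put $e_j=Q_j-Q_j^\circ$, and assume $\|e_j\|\le\epsilon_1\tau$ for $j\le k$. Every function on the segment from $Q_j^\circ$ to $Q_j$ has modulus at most $4\epsilon_1\tau$ at scale $h$. By (4.4) and (4.5),

$$e_{j+1}=\gamma S_\omega P_je_j+(S_\omega-I)Q^\circ_{j+1}+\xi_j,$$

where $P_j$ is $(h,\epsilon_0)$-regular. By (4.2), the last two terms have total norm at most $C\epsilon\tau$. Lemma 4.3 then gives

$$\|e_{k+1}\|\le C\epsilon\tau\sum_{n\ge0}\gamma^{n/2},$$

with $C$ independent of $\epsilon$. A small enough $\epsilon$ closes the induction. ∎

*Proof of Theorem 3.1.* Lemmas 4.4 and 4.5, with $\xi_k=0$, give the error bound. By (4.4), (4.5) and the second claim of Lemma 4.5,

$$Q_{k+1}-Q_k=\gamma S_\omega P_k'(Q_k-Q_{k-1})$$

for some $(h,\epsilon_0)$-regular $P_k'$. Lemma 4.3 gives $\|Q_{k+1}-Q_k\|\le C\gamma^{k/2}$. ∎

### 4.2. Proof of Theorem 3.2

**Lemma 4.6.** *Let $(p_i,Y_i)$ be i.i.d. with $p_i\sim\mu$, $|Y_i|\le C$ and $\mathbb E[Y_i|p_i]=u(p_i)$, where $u$ is continuous. Let $\hat v$ be the kernel ridge regression estimate with kernel $\kappa$ and penalty $\omega$. If $h$ is small and $Nh^d\ge C\log(N/\delta)$, then with probability at least $1-\delta$,*

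$$\|\hat v-S_\omega u\|\le C\sqrt{\frac{\log(N/\delta)}{Nh^d}}.$$

*Proof.* Put $v=S_\omega u$ and $\Delta=\hat v-v$. Let $\mu_N$ be the empirical measure of the $p_i$, and define

$$\chi=\frac1N\sum_i(Y_i-v(p_i))\delta_{p_i}-(u-v)\mu,\qquad\chi'=\chi+\Delta(\mu-\mu_N).$$

The normal equations give $\omega\Delta=\kappa*(\chi-\Delta\mu_N)$. Extend $G=G_\omega$ to measures by convolution. Two rearrangements of this equation are

$$\Delta=G\chi'+S_\omega\big[(1/\rho-1)G\chi'\big],\qquad\Delta=G\chi+G\big[\Delta(dp-\mu_N)\big].\tag{4.6}$$

Partition $\mathcal X$ into cubes $B$ of diameter comparable to $th$, where $t$ is a small constant. By the Chernoff bound, $|\mu_N(B)/\mu(B)-1|\le t$ for all $B$, with probability at least $1-\delta/2$. On this event, every translate of the periodized envelope in Lemma A.2(iii) has integral at most $C$ against $dp$, $\mu$ and $\mu_N$.

The second identity in (4.6) therefore gives

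$$\max_B\operatorname{osc}_B\Delta\le2\|G\chi\|+C\sqrt t\,\|\Delta\|.$$

Comparing $\mu$ with $\mu_N$ cube by cube gives

$$\|G[\Delta(\mu-\mu_N)]\|\le C\big(\sqrt t\,\|\Delta\|+\max_B\operatorname{osc}_B\Delta\big).$$

The first identity in (4.6) now yields $\|\Delta\|\le C\|G\chi\|+C\sqrt t\,\|\Delta\|$. For small $t$, we obtain $\|\Delta\|\le C\|G\chi\|$.

At each point, $G\chi$ is a centered average of independent variables whose size and variance are at most $Ch^{-d}$. It is also $\tfrac12$-Hölder with constant $Ch^{-d-1/2}$. Bernstein's inequality on a net of mesh $h^{2d+1}/N$ completes the proof. ∎

*Proof of Theorem 3.2.* Let $\bar Y=R+1+R/(1-\gamma)$ and $B=(\bar Y+1)/\omega$. Work on the event of Lemma A.3 with radius $B$ and failure probability $\delta/2$. The width condition makes the error in that lemma satisfy $\eta_m\le c\omega^3$, with $c$ as small as we wish.

We prove two statements by induction on $k$:

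1. The functions $Q_j=Q(\cdot;\theta^j)$, $j\le k$, satisfy the hypothesis of Lemma 4.5.
2. The vector $\theta^k-\theta^0$ is a combination of gradients taken within distance $B$ of $\theta^0$, with coefficients of $\ell^1$ norm at most $B$.

Gradients have norm at most one, so the second statement gives $|\theta^k-\theta^0|\le B$. By Lemma A.3, both $\nabla Q(p;\theta^k)^\top(\theta^k-\theta^0)$ and

$$Q(p;\theta^k)=\int_0^1\nabla Q\big(p;\theta^0+t(\theta^k-\theta^0)\big)^\top(\theta^k-\theta^0)\,dt$$

are within $B\eta_m$ of the corresponding combination of kernel functions. The first statement gives $|Y_i|\le\bar Y$.

The update is

$$\theta^{k+1}=\theta^0+\sum_i\alpha_i\nabla Q(p_i;\theta^k),\qquad\alpha=(\mathbf G+N\omega I)^{-1}\tilde Y.$$

Here $\mathbf G$ is the Gram matrix of the gradients, and

$$\tilde Y_i=Y_i-Q(p_i;\theta^k)+\nabla Q(p_i;\theta^k)^\top(\theta^k-\theta^0).$$

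Thus $|\tilde Y_i-Y_i|\le2B\eta_m\le1$ and $\|\alpha\|_1\le\max_i|\tilde Y_i|/\omega\le B$. This proves the second statement at $k+1$.

The matrix $\mathbf G$ differs from the kernel Gram matrix by at most $N\eta_m$ in spectral norm. By the resolvent identity, $\alpha$ is within $C\eta_m/\omega^2$ in $\ell^1$ of the kernel ridge coefficients for the targets $Y_i$. Hence the kernel ridge estimate $\hat v$ satisfies

$$\|Q_{k+1}-\hat v\|\le C\eta_m/\omega^2\le h^s/2.$$

Conditionally on the past, Lemma 4.6 gives $\|\hat v-S_\omega T_\tau Q_k\|\le h^s/2$, except with probability $\delta/(2K)$. This proves the first statement at $k+1$. A union bound and Lemmas 4.4 and 4.5 finish the proof. ∎

### 4.3. Proof of Theorem 3.3

By Lemma 4.4, $Q_\tau^*$ is $s$-Hölder. By (4.5), the operator $P=P_{Q_\tau^*}$ is $(h',\epsilon_0)$-regular for all sufficiently small $h'$. Put $S=S_\omega$ and $M=I-\beta S(I-\gamma P)$. Constants below are independent of small $\omega$.

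**Linear stability.** For complex $\eta$ with $|\eta|>1$, set $\lambda=(\eta-1)/\beta$ and $z=\omega\lambda/(1+\lambda)$. Since $\eta=(1-\beta)+\beta(1+\lambda)$, we have $|1+\lambda|>1$. Thus $\operatorname{Re}z\ge0$ and $0<|z|\le2\omega$. Direct calculation gives $(\lambda+S)^{-1}S=S_z/(1+\lambda)$, and therefore

$$(\eta-M)^{-1}=\frac1{\eta-1}\Big(I-\frac{\gamma S_zP}{1+\lambda}\Big)^{-1}\Big(I-\frac{S_z}{1+\lambda}\Big).$$

The middle inverse exists and is uniformly bounded, by its Neumann series and Lemma 4.3. Hence $\|(\eta-M)^{-1}\|\le C/|\eta-1|$. This is Ritt's condition, and we recall the standard argument for its consequences [26, 27].

On the circle $|\eta|=1+1/(k+1)$ we have $\oint|\eta-1|^{-2}|d\eta|\le C(k+1)$ and $\|(I-M)(\eta-M)^{-1}\|\le C$. The Cauchy formulas

$$M^k=\frac1{2\pi i(k+1)}\oint\eta^{k+1}(\eta-M)^{-2}d\eta=\frac1{\pi i(k+1)(k+2)}\oint\eta^{k+2}(\eta-M)^{-3}d\eta$$

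then give $\|M^k\|\le C$ and $\|M^k(I-M)\|\le C/(k+1)$. Since $\beta S=(I-M)(I-\gamma P)^{-1}$, also $\|M^kS\|\le C/(k+1)$.

Now take $z=\omega/(k+1)$ and use the identity

$$I=(I-S_z)+S\big[S_z+(k+1)(I-S_z)\big].$$

Together with (4.2), it gives $\|M^kQ_\tau^*\|\le C(k+1)^{-a}$, where $a=s/q\le1/2$.

**The nonlinear recursion.** Let $e_k=Q_k-Q^*_\tau$. By (4.4), $e_{k+1}=Me_k+\beta S\varrho_k$ with $\|\varrho_k\|\le\|e_k\|^2/\tau$. Hence, for a constant $A$,

$$\|e_k\|\le A(k+1)^{-a}+A\sum_{j<k}\frac{\|e_j\|^2}{k-j}.\tag{4.7}$$

Choose $A'\ge2A$ such that $(1-\beta(1-\gamma))^k\|Q_\tau^*\|\le\frac{A'}2(k+1)^{-a}$ for all $k$. The sum $\sum_{j<k}(j+1)^{-2a}/(k-j)$ is $o(k^{-a})$. Choose $k_1$ such that it is at most $A'^{-2}(k+1)^{-a}$ for $k>k_1$.

By Lemma 4.2, the first $k_1$ iterates converge, as $\omega\to0$, to those of the contraction $(1-\beta)I+\beta T_\tau$. For small $\omega$ we therefore have $\|e_k\|\le A'(k+1)^{-a}$ for $k\le k_1$. Inequality (4.7) extends this bound to all $k$ by induction. ∎

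### 4.4. Proof of Theorem 3.4

We begin with a reduction that is also used in Section 4.5. In both examples, $\rho$ is constant, and the reward and survival probability depend only on the next coordinate $y=Lx_1+a$. Hence $Q_k=F_k(y)$ for a function $F_k$ on $\mathbb T$.

Let $V_k(x)$ be the maximum, or soft maximum, of $F_k(Lx+a)$ over $a\in\mathcal A$. Put $U_k=r+\gamma wV_k$. Both recursions take the form

$$F_k=\sum_{j<k}\Gamma_j*U_{k-1-j},\tag{4.8}$$

with even kernels $\Gamma_j$ on $\mathbb R$. To describe them, let $v=(L,1)$ here and $v=(L,0,\dots,0)$ in Section 4.5, and put $u(\xi)=\hat g_{\omega/\rho}(\xi v)$. Fix $\lambda\in(0,1]$.

- For (2.1), $\hat\Gamma_j=\beta u(1-\beta u)^j$. Put $z=\omega\lambda/(\rho(1+\lambda))$.
- For (2.2), $\beta=1$, $\hat\Gamma_0=u$, and all other $\Gamma_j$ vanish. Put $z=\omega/\rho$.

Define a length scale, an envelope, and a weighted time average by

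$$\ell=|v|(c_0z)^{1/q},\qquad\Theta(y)=\frac1\ell\Big(1+\frac{|y|}\ell\Big)^{-3},\qquad\langle X\rangle=\beta\lambda\sum_{k\ge0}\frac{X_k}{(1+\beta\lambda)^{k+1}}.$$

If $X_k=\sum_{j<k}c_jX'_{k-1-j}$, then $\langle X\rangle=\langle X'\rangle\sum_jc_j(1+\beta\lambda)^{-j-1}$.

In the rest of Section 4, constants are independent of $L$, $\beta$ and $\omega$. The notation $o(1)$ refers to $\omega\to0$ with $L$ fixed.

**Lemma 4.7.** *Let $d\ge2$.*

1. *$|\Gamma_j|+\ell|\Gamma_j'|\le c_j\Theta$, where $\sum_jc_j(1+\beta\lambda)^{-j-1}\le C$.*
2. *$\sum_j(1+\beta\lambda)^{-j-1}\Gamma_j=g/(1+\lambda)$, where $\hat g(\xi)=\hat g_z(\xi v)$. Moreover, $\ell g(\ell\,\cdot)\to g_*$ in $L^1$ as $\omega\to0$.*
3. *If $Z\subset\mathbb T$ is finite and $D=\operatorname{dist}(\cdot,Z)/\ell$, then $\Theta*D^{-1/2}\le C(1+D)^{-1/2}$, with $C$ depending on $|Z|$.*

*Proof.* By Lemma A.2(i), the derivatives of $\hat\Gamma_j(\xi/\ell)$ of order at most three are bounded by $C\beta(1+\beta j)^3(1+|\xi|)^{-3}$. Fourier inversion gives part 1, with $c_j=C\beta(1+\beta j)^3$.

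The identity in part 2 is a geometric series. Since $\hat g(\xi/\ell)\to1/(1+|\xi|^q)$, dominated convergence gives pointwise convergence of the rescaled kernels. Part 1 then gives convergence in $L^1$.

For part 3, points within distance $\ell D(y)/2$ of $y$ contribute at most $CD(y)^{-1/2}$. Also, $D^{-1/2}$ has integral at most $C\ell$ over every interval of length $\ell$. Hence the remaining points contribute at most $C(1+D(y))^{-2}$, and the whole integral is at most $C$. ∎

For each divergence theorem it suffices to derive a contradiction from $\langle\|F\|\rangle<\infty$, by the root test. We assume this finiteness from now on. It makes every average below finite, because the spatial weights are bounded below on $\mathbb T$.

*Proof of Theorem 3.4.* Take $\lambda=10^{-3}$. Let $\mathcal I=[-b,b]$, $D=\operatorname{dist}(\cdot,\{\pm b\})/\ell$ and $W=(1+D)^{-1/2}$. All iterates are even.

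**Step 1: the overshoot.** Here $q=3$. For $t>0$, the function $\Psi(t)=\int_{-\infty}^tg_*$ equals

$$1-\frac1\pi\int_0^\infty\frac{\xi^2\sin(t\xi)}{1+\xi^3}\,d\xi=1-\frac23e^{-\sqrt3t/2}\cos\frac t2+\frac1\pi\int_0^\infty\frac{\xi^2e^{-t\xi}}{1+\xi^6}\,d\xi.$$

The second expression follows by rotating the contour to the imaginary axis, across the pole $e^{i\pi/3}$. At $t=4$, the middle term exceeds $0.0086$, and the last exceeds $\frac1{2\pi}\int_0^1\xi^2e^{-4\xi}d\xi>0.0037$. Consequently,

$$\Psi(4)>1.012,\qquad\Psi(t)>0.979\quad(t\ge4),\qquad\frac{\gamma\Psi(4)}{1+\lambda}>1.0008.\tag{4.9}$$

**Step 2: a reference sequence without smoothing.** Let $\bar c_j=\int\Gamma_j\ge0$. Define $\bar F_k,\bar V_k,\bar U_k$ by (4.8), with convolution by $\Gamma_j$ replaced by multiplication by $\bar c_j$. For small $\omega$,

$$\gamma':=\gamma\sum_j\bar c_j(1+\beta\lambda)^{-j-1}\in\Big[0.98,\frac1{1+\lambda}\Big].$$

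Regard $w$ as a compactly supported function on $\mathbb R$. For $|y|\le\pi$, set

$$w_n(y)=w\big(b+L^n(|y|-b)_+\big),\qquad b_n=bL^{-n}.$$

From a state $x=b+t\in[0,3b]$, the reachable interval has left endpoint $b+Lt$ and right endpoint in $[a_0,2]$. Maximization therefore sends any nonnegative combination $\sum_n\alpha_nw_n$ to $\sum_n\alpha_nw_{n+1}$ on $[-3b,3b]$. Since $ww_{n+1}=w_{n+1}$, induction gives

$$\bar U_k=\sum_n\alpha_{k,n}w_n,\qquad\alpha_{k,0}=1,\qquad\alpha_{k,n+1}=\gamma\sum_{j<k}\bar c_j\alpha_{k-1-j,n}.$$

Thus $\alpha_{k,n}\ge0$ and $\langle\alpha_{\cdot,n}\rangle=\gamma'^n$. In particular, $\bar F_k$ is constant on $\mathcal I$ and vanishes for $|y|\ge3b$.

We also have

$$|\Gamma_j*w_n-\bar c_jw_n|\le Cc_j\min\{1,\ell/b_n\}^{1/2}\,W.\tag{4.10}$$

Indeed, $w_n$ is $2/b_n$-Lipschitz, so the left side is at most $Cc_j\min\{1,\ell/b_n\}$. This suffices where $D\le4\max\{1,b_n/\ell\}$. Elsewhere, $w_n$ is constant within distance $\ell D/2$, and the left side is at most $Cc_jD^{-2}$. Letting $n\to\infty$ gives $|\Gamma_j*1_{\mathcal I}-\bar c_j1_{\mathcal I}|\le Cc_jW$.

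Let $n_0$ be the first index with $b_{n_0}\le\ell L^{-1/2}$. For small $\omega$ we have $n_0\ge1$. Put $\sigma=\gamma'^{n_0}$. Since $b_{n_0-1-i}>L^{i-1/2}\ell$,

$$\sum_{n\le n_0-2}\gamma'^n(\ell/b_n)^{1/2}\le CL^{-1/4}\sigma,\qquad\sum_{n\ge n_0-1}\gamma'^n\le C\sigma.\tag{4.11}$$

**Step 3: maximization turns the error into a plateau.** Define

$$e_k=F_k-\bar F_k,\qquad E_k=V_k(0)-\bar V_k(0),\qquad\bar e_k=\gamma\sum_{j<k}\bar c_jE_{k-1-j},$$

$$\mathcal E_k=|\bar e_k|+\sup\frac{|e_k-\bar e_k1_{\mathcal I}|}W.$$

Then $|E_k|\le\mathcal E_k$, and $E_k\ge e_k(y)$ for all $y\in\mathcal I$. We claim that

$$|V_k-\bar V_k-E_k1_{\mathcal I}|\le C\mathcal E_k(1+LD)^{-1/2}\qquad\text{on }[-3b,3b].\tag{4.12}$$

By symmetry, take $x\ge0$. If $x=b+t$ with $t>0$, every reachable point lies in $[b+Lt,2]$. There $|e_k|\le\mathcal E_k(1+Lt/\ell)^{-1/2}$, which gives the claim.

If $x=b-t$ with $0\le t\le b$, the left side of (4.12) is $|V_k(x)-V_k(0)|$, and $V_k(0)=\max_{[0,a_0]}F_k$. Two sets of points can make these maxima differ.

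- Points of $[0,a_0]$ that are unreachable from $x$ exist only if $Lt<b$. They lie in $[0,b-Lt]$, whose right endpoint is reachable.
- Reachable points outside $[-a_0,a_0]$ lie in $[a_0,2]$, whose left endpoint is reachable from $0$.

On each of these two intervals, $\bar F_k+\bar e_k1_{\mathcal I}$ is constant and $D\ge Lt/(2\ell)$. The oscillation of $F_k$ on each is thus at most $C\mathcal E_k(1+Lt/\ell)^{-1/2}$. This proves (4.12).

It follows that $U_k-\bar U_k=\gamma E_k1_{\mathcal I}+\varrho_k$, with $|\varrho_k|\le CL^{-1/2}\mathcal E_kD^{-1/2}$. Therefore

$$e_k=\sum_{j<k}\Big[\Gamma_j*\big(\gamma E_{k-1-j}1_{\mathcal I}+\varrho_{k-1-j}\big)+\Gamma_j*\bar U_{k-1-j}-\bar c_j\bar U_{k-1-j}\Big].\tag{4.13}$$

Lemma 4.7, (4.10) and (4.11) give $\langle\mathcal E\rangle\le C\big(\langle|E|\rangle+L^{-1/2}\langle\mathcal E\rangle+\sigma\big)$. For large $L$, we conclude that

$$\langle\mathcal E\rangle\le C\big(\langle|E|\rangle+\sigma\big).\tag{4.14}$$

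Also, $E_k\ge e_k(0)\ge\bar e_k-W(0)\mathcal E_k$. Taking negative parts and averaging gives

$$\langle E_-\rangle\le\frac{W(0)}{1-\gamma'}\langle\mathcal E\rangle=o(1)\langle\mathcal E\rangle.\tag{4.15}$$

**Step 4: the plateau grows.** Let $y_*=b-4\ell$. By Lemma 4.7, uniformly for $b'\in[b,3b]$,

$$(g*1_{[-b',b']})(y_*)=\Psi\big(4+(b'-b)/\ell\big)+o(1),\qquad\int g=1+o(1).$$

We bound $(g*w_n)(y_*)-\int g$ from below in three ranges.

- For $n\ge n_0$, $w_n$ differs from $1_{\mathcal I}$ on a set of length at most $4\ell L^{-1/2}$. The quantity is at least $0.012-CL^{-1/2}-o(1)$.
- For $n=n_0-1$, $w_n$ is a mixture of the indicators above. By (4.9), the quantity is at least $-0.021-o(1)$.
- For $n\le n_0-2$, we use (4.10) and (4.11).

Since $0.012/(1-\gamma')\ge0.6$, for large $L$ and small $\omega$ we obtain

$$\sum_n\gamma'^n\Big[(g*w_n)(y_*)-\int g\Big]\ge\frac\sigma2.$$

Averaging (4.13) at $y_*$ now gives

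$$\langle E\rangle\ge\langle e\rangle(y_*)\ge\frac{\gamma\Psi(4)}{1+\lambda}\langle E\rangle+\frac\sigma3-\big(CL^{-1/2}+o(1)\big)\langle\mathcal E\rangle.$$

Use $\langle E\rangle=\langle|E|\rangle-2\langle E_-\rangle$ together with (4.9), (4.14) and (4.15). The result is

$$0\ge\big(0.0008-CL^{-1/2}-o(1)\big)\big(\langle|E|\rangle+\sigma\big).$$

Since $\sigma>0$, this is impossible when $L$ is large and then $\omega$ is small. All estimates are uniform in $\gamma\in[0.99,1)$ and $\beta\in(0,1]$. ∎

### 4.5. Proof of Theorem 3.5

**The construction.** Since $\gamma A_d>1$, we can choose $\lambda\in(0,1]$ and a finite union $\mathcal P$ of compact intervals such that $\gamma\int_{\mathcal P}g_*>1+\lambda$. Since $\int g_*=1$, there is also a smooth compactly supported $\varphi$ with $0\le\varphi\le1$ and $\int\varphi g_*<0$. Choose $H\ge1$ such that $[-H,H]$ contains $\mathcal P$ and the support of $\varphi$.

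For a large integer $L$, keep $b$ and $w$ from Section 3.2. Let $\mathcal N=L\mathcal P\cap L^{-1}\mathbb Z$ and $\rho=1/|\mathcal N|$. Define $\ell$ as in Section 4.4 and put $\sigma=\ell^s$. The problem $\mathcal M_\omega$ has

$$\mathcal A=-\ell\mathcal N,\qquad f(x,a)=(Lx_1+a,x_2,\dots,x_d),\qquad r(y)=-\sigma\varphi(y/\ell),$$

and survival probability $w(y)$, where $y=Lx_1+a$ is represented in $[-\pi,\pi]$.

For large $L$, the set $\mathcal N$ has diameter greater than $2H$. For small $\omega$, every state therefore has an action with zero reward. Hence $T_0^k0=r=Q^*$ for all $k\ge1$. This function is $s$-Hölder uniformly in $\omega$, so property 1 holds with case (b).

**The plateau estimate.** Define

$$W(y)=(1+|y|/\ell)^{-1/2},\qquad\mathcal E_k=\sup\frac{|F_k|+\ell|F_k'|}W,\qquad E_k=\max\{0,\max F_k\}.$$

Let $D=\operatorname{dist}(\cdot,\ell\,\partial\mathcal P)/\ell$, so that $W$ is comparable to $(1+D)^{-1/2}$. We claim that, on $[-3b,3b]$,

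$$|V_k-E_k1_{\ell\mathcal P}|\le C\mathcal E_k(1+LD)^{-1/2}+\tau\log|\mathcal A|\,1_{\ell\mathcal P}.\tag{4.16}$$

If $x\notin\ell\mathcal P$, every reachable point $y$ satisfies $\ell LD(x)\le|y|<\pi$. The soft maximum lies between the minimum and the maximum, so the claim follows.

Suppose $x\in\ell\mathcal P$, and write $D=D(x)\le H$. Replacing the soft maximum by the maximum costs at most $\tau\log|\mathcal A|$, and the maximum is at most $E_k$. If $LD\le1$, the claim is immediate. Otherwise, the reachable points are $(\ell/L)$-dense in $[-\ell LD,\ell LD]$, and there are two cases.

- If $E_k>\mathcal E_k(1+LD)^{-1/2}$, then $F_k$ attains its maximum in this interval. Some reachable point thus has value at least $E_k-\mathcal E_k/L$.
- If $E_k\le\mathcal E_k(1+LD)^{-1/2}$, use a reachable point near $\ell LD$. Its value is at least $-C\mathcal E_k(1+LD)^{-1/2}$.

Both cases give (4.16).

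**The contradiction.** For small $\omega$ we have $w=1$ on $\ell\mathcal P$. Insert (4.16) into (4.8) and apply Lemma 4.7. For large $L$, this gives

$$\langle\mathcal E\rangle\le C\big(\sigma+\langle E\rangle+\tau\log|\mathcal A|\big).$$

Next, evaluate the average of (4.8) at $y=0$. By the choice of $\mathcal P$ and $\varphi$, there is $c_1>0$ such that, for small $\omega$,

$$\langle E\rangle\ge\langle F\rangle(0)\ge c_1\sigma+(1+c_1)\langle E\rangle-CL^{-1/2}\langle\mathcal E\rangle-C\tau\log|\mathcal A|.$$

For large $L$, these two inequalities imply

$$\frac{c_1}2\big(\sigma+\langle E\rangle\big)\le C\tau\log|\mathcal A|.$$

Fix such an $L$. Then $|\mathcal A|$ is fixed and $\sigma$ is a constant multiple of $h^s$. Since $\langle E\rangle\ge0$, the last inequality fails for $\tau\le ch^s$ with $c$ small. This proves property 2 for both recursions.

**The constants $A_d$.** By (4.9), $A_2\ge\Psi(4)>1.012$. Suppose $A_d$ were bounded along a subsequence. Since $\|g_*\|_{L^1}=2A_d-1$, a further subsequence of the kernels would converge weak-$*$ to a finite measure. The Fourier transform of that measure is continuous. It would also equal $\lim_d1/(1+|\xi|^{d+1})=1_{[-1,1]}(\xi)$ almost everywhere, which is impossible. ∎

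## Appendix A. Supporting Lemmas

The first lemma is the periodic form of the known spectral decay of the ReLU NTK [28].

**Lemma A.1.** *There is a smooth, even, positive function $\Lambda$ on $\mathbb R^d$ such that $\kappa$ has Fourier coefficients $1/\Lambda(n)$. It satisfies $|\partial^\alpha\Lambda(\xi)|\le C_\alpha(1+|\xi|)^{q-|\alpha|}$, and $\Lambda(\xi)/|\xi|^q\to c_0>0$ as $|\xi|\to\infty$.*

*Proof.* We have $\kappa=t/4+t\arcsin(t)/(2\pi)$, where $t=(1+\sum_i\cos p_i)/(d+1)\in(-1,1]$. This power series in $t$ has nonnegative coefficients, infinitely many of them positive. The $n$th Fourier coefficient of $t^j$ is nonnegative, and it is positive when $j\ge|n|_1$. Hence all Fourier coefficients of $\kappa$ are positive.

The function $\kappa$ is smooth away from zero. Near zero, the identity $\arccos t=2\arcsin\sqrt{(1-t)/2}$ gives

$$\kappa=t/2-c|p|+\kappa_1,\qquad c>0,\qquad|\partial^\alpha\kappa_1|\le C_\alpha|p|^{3-|\alpha|}.$$

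Choose a smooth even cutoff $\psi$ with compact support in $(-2\pi,2\pi)^d$ whose periodization equals one. The Fourier transform of $(2\pi)^{-d}\psi\kappa$ interpolates the Fourier coefficients of $\kappa$.

For $|\xi|\ge1$, this transform is $c'|\xi|^{-d-1}$, with $c'>0$, plus a symbol of order $-d-3$. The leading term is the transform of $-c|p|$, and the remainder bound follows by dyadic decomposition of $\kappa_1$. The set where the transform is nonpositive is therefore compact and avoids $\mathbb Z^d$. Add a smooth even bump vanishing on $\mathbb Z^d$ to make the transform positive, and take the reciprocal. ∎

By the Cauchy-Schwarz inequality and Plancherel's theorem,

$$\int_{\mathbb R^d}(1+|y|)|f(y)|\,dy\le C\|\hat f\|_{H^{d+1}}.\tag{A.1}$$

**Lemma A.2.** *Let $\operatorname{Re}z\ge0$, $0<|z|\le1$ and $h=|z|^{1/q}$. The following hold with $C$ depending only on $d$.*

- *(i) $|\hat g_z(\xi)|\le\min\{1,C(1+h|\xi|)^{-q}\}$, and $|\partial^\alpha\hat g_z|\le Ch^{|\alpha|}|\hat g_z|$ for $|\alpha|\le q$.*
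- *(ii) $\int(1+|y|/h)|g_z|+h\int|\nabla g_z|\le C$.*
- *(iii) With the envelope $\bar g(y)=h^{-d}(1+|y|/h)^{-q}$, we have $|g_z|\le C\bar g$. For $|y'|\le h$, also $|g_z(y+y')-g_z(y)|\le C(|y'|/h)^{1/2}\bar g(y)$.*

*Proof.* We have $|1+z\Lambda|\ge\max\{1,|z|\Lambda\}$. For $|\alpha|\le q$, Lemma A.1 then gives $|z\,\partial^\alpha\Lambda|\le Ch^{|\alpha|}|1+z\Lambda|$. Differentiating the reciprocal proves (i).

Let $F(\xi)=\hat g_z(\xi/h)$. Applying (A.1) to $F$ and $\xi F$ proves (ii).

For $|\alpha|\le q$, the integral $\int(1+|\xi|)^{1/2}|\partial^\alpha F|$ is uniformly bounded. Hence $y^\alpha$ times the rescaled kernel is uniformly bounded and $\tfrac12$-Hölder. This proves (iii). ∎

The last lemma uses the standard activation-pattern argument [29].

**Lemma A.3.** *Fix $B>0$. With probability at least $1-\delta$, the following holds for all $p,p'$ and all $\theta,\theta'$ within distance $B$ of $\theta^0$. The product $\nabla Q(p;\theta)^\top\nabla Q(p';\theta')$ differs from the NTK at $(p,p')$ by at most*

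$$\eta_m=C\Big(B^{2/3}m^{-1/3}+\sqrt{\log(2/\delta)/m}\Big).$$

*Proof.* Intersections of two half-spaces, including slabs, form a class of finite VC dimension. Their empirical frequencies under the initial weights are thus uniformly within $C\sqrt{\log(2/\delta)/m}$ of their Gaussian probabilities. This proves the claim at $\theta=\theta'=\theta^0$.

For any $t>0$, neuron $j$ can change its activation at $p$ only if $|\phi(p)^\top\theta_j^0|\le t$ or $|\theta_j-\theta_j^0|>t$. The fraction of such neurons is at most $t+C\sqrt{\log(2/\delta)/m}+B^2/(mt^2)$. Take $t=(B^2/m)^{1/3}$. ∎
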